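# A Short Proof of the Minimax Error of Interpolation for Multivariate Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model often has to be built when the covariance function of the data is unknown and only a bound on smoothness is available. For a stationary Gaussian process observed on a rectangular grid, Zaytsev and Burnaev found the exact minimax interpolation error and a kernel that attains it.

In this paper we give a short, self-contained proof of both assertions, in every dimension and for arbitrary steps and smoothness weights. The lower bound comes from a component of the process that vanishes on the grid. The upper bound comes from the Cauchy–Schwarz inequality in the plane, applied along each line of the grid. As complements, we treat variable fidelity data and arbitrary lattice designs.

## 1 Introduction

The accuracy of interpolation from a regular sample is usually studied in the frequency domain. For a known spectral density, exact error formulas are given by Blu and Unser [2] and by Künsch, Agrell and Hamprecht [5]. Golubev and Krymova [3] considered the univariate minimax problem. Zaytsev and Burnaev [6, Theorem 2] solved the multivariate problem for processes with a bounded mean square gradient, and based their analysis of variable fidelity data on this theorem. The later paper [7] restates it without proof. The only proof known to us is the original one.

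In [6] the lower bound is obtained by finding the best interpolation for each spectral density and then passing to a limit in its error. The upper bound is reduced to an estimate of a lattice sum, and this estimate takes most of the work. First, a two-term inequality is proved by differentiating in one variable and classifying the extrema of the derivative in the other. Next, a stronger form of the estimate, with an auxiliary parameter, is proved by induction. Finally, frequencies outside the unit cube are treated separately.

We keep from [6] the kernel, the critical frequency, the reduction to a lattice sum, and the idea of lowering the dimension by a two-term inequality. No result of that paper is assumed. Our contributions are as follows:

- **An upper bound without extremal analysis.** We write the left side of the two-term inequality as the squared length of a plane vector and apply Cauchy–Schwarz with the direction of this same vector. The inequality then reduces to $(1-\alpha)(1-\beta)\ge 0$ for a unit vector $(\alpha,\beta)$. One more line shows that the lattice sum is subadditive in the coordinates, at all frequencies, so no stronger induction hypothesis is needed.

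- **A lower bound without an optimal filter.** We write down a process with a summand that is independent of all observations. This uses the classical fact that a sine at the Nyquist frequency vanishes at the nodes. It needs no error formula and no Wiener–Hopf equations, and it covers nonlinear interpolations directly.

- **Two complements.** We deduce the variable fidelity error of [6], and we extend the formula for the minimax error to all lattices. The main proof uses neither.

Proofs are collected in the appendices. Appendices A and B contain the whole proof of the main theorem.

## 2 Minimax Interpolation Error on a Rectangular Grid

Throughout, $|\cdot|$ is the Euclidean norm and $a_+=\max(a,0)$. We write $a_+^2$ for $(a_+)^2$.

### 2.1 Interpolation Error

Let $f$ be a real centered stationary Gaussian process on $\mathbb R^d$ with spectral density $F$, so that its covariance function is
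$$
C(x)=\int_{\mathbb R^d}e^{2\pi \mathrm i\,\omega\cdot x}F(\omega)\,d\omega .
$$
It is observed on $D_H=H\mathbb Z^d$, where $H=\operatorname{diag}(h_1,\dots,h_d)$ and all $h_i>0$. An *interpolation* $\tilde f(x)$ is any measurable function of $x$ and the observations. Its error is an average over the cell $\Omega_H=H[0,1]^d$, whose volume we denote by $\mu(\Omega_H)$:
$$
\sigma_H^2(\tilde f,F)=\frac1{\mu(\Omega_H)}\int_{\Omega_H}\mathbb E\,[\tilde f(x)-f(x)]^2\,dx .
$$

A *kernel interpolation* is given by
$$
\tilde f(x)=\mu(\Omega_H)\sum_{n\in\mathbb Z^d}K(x-Hn)f(Hn),
\qquad
K(x)=\int_{\mathbb R^d}\hat K(\omega)e^{2\pi \mathrm i\,\omega\cdot x}\,d\omega, \tag{1}
$$
where the series is summed over expanding cubes $\max_i|n_i|\le N$. Its error is given by a standard formula [2, 5, 6], which we prove for completeness. The transpose in the statement matters only in Section 4.

**Theorem 1.** *Let $\hat K(\omega)=\varphi(H^{\mathsf T}\omega)$, where $\varphi$ is real, even, Lipschitz and compactly supported. Then the series (1) converges in mean square, and*
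$$
\sigma_H^2(\tilde f,F)=\int_{\mathbb R^d}F(\omega)\,Q(H^{\mathsf T}\omega)\,d\omega,
\qquad
Q(z)=(1-\varphi(z))^2+\sum_{k\in\mathbb Z^d\setminus\{0\}}\varphi(z+k)^2 .
$$

### 2.2 Minimax Interpolation Error

For $L>0$ and $\lambda\in\mathbb R^d$, let $\mathcal F(L,\lambda)$ consist of the spectral densities for which
$$
\mathbb E\sum_{i=1}^d\lambda_i^2\Big(\frac{\partial f}{\partial x_i}\Big)^2
=4\pi^2\int_{\mathbb R^d}F(\omega)\sum_{i=1}^d\lambda_i^2\omega_i^2\,d\omega\le L . \tag{2}
$$
Derivatives are taken in mean square. The minimax error is
$$
R^H(L,\lambda)=\inf_{\tilde f}\ \sup_{F\in\mathcal F(L,\lambda)}\sigma_H^2(\tilde f,F).
$$
We can now state the main theorem.

**Theorem 2** (Zaytsev and Burnaev [6]). *For every $d\ge1$,*
$$
R^H(L,\lambda)=\frac{L}{2\pi^2}\max_{1\le i\le d}\Big(\frac{h_i}{\lambda_i}\Big)^2 ,
$$
*where the right side is $+\infty$ if some $\lambda_i=0$. The infimum is attained by the interpolation (1) with the symmetric kernel defined by*
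$$
\hat K(\omega)=\Big(1-\sqrt{h_1^2\omega_1^2+\dots+h_d^2\omega_d^2}\,\Big)_+ .
$$

**Remark 1.** Since a kernel interpolation attains the infimum, the value is the same if only kernel interpolations are admitted. Our lower bound holds even when $\tilde f$ may depend on $F$, and the upper bound does not use Gaussianity.

## 3 Minimax Interpolation Error for Variable Fidelity Data

In the cokriging model considered in [6], the high fidelity function is $u=\rho f+g$. Here $\rho$ is a known constant, and $f$ and $g$ are independent processes as in Section 2. We observe $u$ on $D_H$ and $f$ on $D_{H/m}$, where $m$ is a positive integer. From now on all $\lambda_i$ are nonzero.

**Corollary 1.** *If the spectral densities of $f$ and $g$ range over $\mathcal F(L_f,\lambda)$ and $\mathcal F(L_g,\lambda)$, then the minimax error of interpolating $u$ over $\Omega_H$ equals*
$$
\frac1{2\pi^2}\Big(\frac{\rho^2L_f}{m^2}+L_g\Big)\max_{1\le i\le d}\Big(\frac{h_i}{\lambda_i}\Big)^2 .
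$$

For equal steps and unit weights this is Theorem 4 of [6], from which the optimal ratio of sample sizes is computed there.

## 4 Minimax Interpolation Error for Lattice Designs

The definitions of Section 2 make sense for any invertible matrix $H$. The minimax error can still be found, using a less explicit kernel. Put $\|\omega\|_\lambda^2=\sum_i\lambda_i^2\omega_i^2$.

**Theorem 3.** *For every invertible $H$,*
$$
R^H(L,\lambda)=\frac{L}{2\pi^2\ell^2},
\qquad
\ell=\min_{k\in\mathbb Z^d\setminus\{0\}}\|H^{-\mathsf T}k\|_\lambda .
$$

Thus, at a fixed sampling density, the best lattice is the one whose dual gives the densest packing of $\|\cdot\|_\lambda$-balls. The dual packing criterion appears in [5] as a high-rate asymptotic result for a known spectrum. For the minimax error it is exact at every rate.

For diagonal $H$, Theorem 3 gives a second proof of the value in Theorem 2, with no induction. Its main step is the variance inequality familiar from Blichfeldt's packing bound [1] and from proofs of Kirszbraun's extension theorem [4].

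## 5 Conclusions

Both halves of the theorem of Zaytsev and Burnaev have elementary explanations. At the critical frequency the grid misses half of the variance. The conical kernel does no worse at any other frequency, because its aliasing sum is at most the sum of the univariate ones. The arguments rely on an infinite periodic design and a first-order smoothness constraint, and we make no claim about finite designs or smoother classes.

## Appendix A. Proofs for Subsection 2.1

*Proof of Theorem 1.* The argument works for any invertible $H$. Put $x=Hy$ and $z=H^{\mathsf T}\omega$. The weight of $f(Hn)$ in (1) is $\int\varphi(z)e^{2\pi\mathrm i\,z\cdot(y-n)}dz$. This is the $n$-th Fourier coefficient of the $\mathbb Z^d$-periodic Lipschitz function
$$
P_y(z)=\sum_{k\in\mathbb Z^d}\varphi(z+k)\,e^{2\pi\mathrm i\,(z+k)\cdot y}.
$$
The cubic Fourier sums of such a function converge to it uniformly (see the note below).

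The map $f(x)\mapsto e^{2\pi\mathrm i\,\omega\cdot x}$ extends to a linear isometry into $L^2(F(\omega)\,d\omega)$. It sends the partial sums of (1) to these Fourier sums. Hence (1) converges in mean square, and $\tilde f(Hy)-f(Hy)$ is sent to $P_y(z)-e^{2\pi\mathrm i\,z\cdot y}$. Therefore
$$
\mathbb E\,[\tilde f(Hy)-f(Hy)]^2
=\int_{\mathbb R^d}F(\omega)\,\Big|1-\sum_{k\in\mathbb Z^d}\varphi(H^{\mathsf T}\omega+k)\,e^{2\pi\mathrm i\,k\cdot y}\Big|^2d\omega. \tag{3}
$$
The inner sum is finite. Integrating over $y\in[0,1]^d$ and using orthonormality of the exponentials gives the theorem. ∎

*Note on convergence.* The Fejér mean of order $N$ is uniformly within $O(N^{-1}\log N)$ of a periodic Lipschitz function. The $N$-th cubic partial sum operator fixes this mean and has norm $O(\log^dN)$ on continuous functions. So the Fourier sums converge uniformly at the rate $O(N^{-1}\log^{d+1}N)$. Along $N=2,4,8,\dots$ these errors are summable and (1) converges almost surely. It therefore defines a single measurable rule, independent of $F$.

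## Appendix B. Proofs for Subsection 2.2

The upper bound rests on one lemma.

**Lemma 1.** *For all $z\in\mathbb R^d$,*
$$
A_d(z):=\sum_{k\in\mathbb Z^d\setminus\{0\}}(1-|z+k|)_+^2\le|z|^2 .
$$

*Proof.* We first bound the sum along a single line: for $c\ge0$ and $t\in\mathbb R$,
$$
\sum_{n\in\mathbb Z}\Big(1-\sqrt{c^2+(t+n)^2}\Big)_+^2\le(1-c)_+^2 . \tag{4}
$$
By periodicity take $0\le t\le1$. Only the distances $p=\sqrt{c^2+t^2}$ and $q=\sqrt{c^2+(1-t)^2}$ can contribute. Write
$$
\big((1-p)_+,\,(1-q)_+\big)=s\,(\alpha,\beta),\qquad s,\alpha,\beta\ge0,\quad \alpha^2+\beta^2=1 .
$$
The left side of (4) is $s^2$, so we may assume $s>0$. By Cauchy–Schwarz,
$$
p\ge\alpha c+\beta t,\qquad q\ge\beta c+\alpha(1-t),
$$
and so $\alpha p+\beta q\ge c+\alpha\beta$. Since $a_+^2=a_+a$ for every real $a$, we get
$$
s=\alpha(1-p)+\beta(1-q)\le 1-c-(1-\alpha)(1-\beta)\le1-c .
$$
This proves (4).

For $d=1$ and $|t|\le1$ we have $A_1(t)=t^2$. For $|t|>1$, inequality (4) with $c=0$ gives $A_1(t)\le1<t^2$.

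For $d>1$ write $z=(z',t)$ and $k=(k',n)$. For each $k'\ne0$, sum over $n$ by (4) with $c=|z'+k'|$. The remaining terms have $k'=0$ and $n\ne0$, and they can only grow when $z'$ is replaced by $0$. Thus
$$
A_d(z',t)\le A_{d-1}(z')+A_1(t).
$$
Hence $A_d(z)\le\sum_iA_1(z_i)\le|z|^2$. ∎

*Proof of Theorem 2.* Let $M=\max_i(h_i/\lambda_i)^2\in(0,\infty]$, with the maximum attained at $i=j$.

*Lower bound.* Fix $0<V<LM/\pi^2$. Let $\xi$ and $\eta$ be independent centered stationary Gaussian processes with covariance function $Ve^{-\varepsilon|x|^2/2}$, and put
$$
f(x)=\xi(x)\cos\theta(x)+\eta(x)\sin\theta(x),\qquad\theta(x)=\pi x_j/h_j . \tag{5}
$$
This Gaussian process is stationary, with covariance function $C(x)=Ve^{-\varepsilon|x|^2/2}\cos\theta(x)$. As $C$ is integrable, $f$ has a spectral density $F$. The left side of (2) equals
$$
-\sum_i\lambda_i^2\,\partial_i^2C(0)=V\big(\pi^2/M+\varepsilon|\lambda|^2\big),
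$$
so $F\in\mathcal F(L,\lambda)$ for small $\varepsilon>0$.

The sine vanishes on $D_H$, so the observations depend on $\xi$ alone. Hence, for any interpolation $\tilde f$, the centered variable $\eta(x)$ is independent of $\tilde f(x)-\xi(x)\cos\theta(x)$, and
$$
\mathbb E\,[\tilde f(x)-f(x)]^2\ge V\sin^2\theta(x).
$$
Averaging over $\Omega_H$ gives $R^H(L,\lambda)\ge V/2$. Letting $V\uparrow LM/\pi^2$, we obtain $R^H(L,\lambda)\ge LM/(2\pi^2)$.

*Upper bound.* We may assume $M<\infty$. The stated kernel corresponds to $\varphi(z)=(1-|z|)_+$. Since $0\le1-\varphi(z)\le|z|$, Lemma 1 gives $Q(z)\le2|z|^2$. By Theorem 1 and (2), every $F\in\mathcal F(L,\lambda)$ satisfies
$$
\sigma_H^2(\tilde f,F)\le2\int F(\omega)\sum_ih_i^2\omega_i^2\,d\omega
\le2M\int F(\omega)\sum_i\lambda_i^2\omega_i^2\,d\omega
\le\frac{LM}{2\pi^2}.
$$
This matches the lower bound, so the kernel is minimax. ∎

## Appendix C. Proofs for Section 3

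*Proof of Corollary 1.* Since $D_H\subset D_{H/m}$, the data are equivalent to the values of $f$ on $D_{H/m}$ and of $g$ on $D_H$.

For the upper bound take $\tilde u=\rho\tilde f+\tilde g$, with $\tilde f$ and $\tilde g$ from Theorem 2. The two errors are centered and independent, so their mean squares add. By (3), the mean square error of $\tilde f$ is $D_{H/m}$-periodic, so its averages over $\Omega_H$ and $\Omega_{H/m}$ agree. The error of $\tilde u$ is thus at most $\rho^2R^{H/m}(L_f,\lambda)+R^H(L_g,\lambda)$, which is the stated value.

For the lower bound construct $f$ and $g$ independently as in (5), each for its own grid, with variances $V_f$ and $V_g$. The data depend only on the two cosine components. As before, every interpolation has error at least $(\rho^2V_f+V_g)/2$. Now let $V_f\uparrow L_fM/(m\pi)^2$ and $V_g\uparrow L_gM/\pi^2$. ∎

## Appendix D. Proofs for Section 4

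*Proof of Theorem 3.* For the lower bound use (5) with $\theta(x)=\pi\,k\cdot H^{-1}x$, where $k$ attains $\ell$. Again $\sin\theta$ vanishes on $D_H$, and $\sin^2\theta$ has average $1/2$ over $\Omega_H$. The left side of (2) is now $V(\pi^2\ell^2+\varepsilon|\lambda|^2)$, so the argument of Appendix B applies with $M=\ell^{-2}$.

For the upper bound put $B(z)=\|H^{-\mathsf T}z\|_\lambda^2/\ell^2$. This positive definite quadratic form is at least $1$ at every nonzero integer point. Let $\tau(z)$ be the unique solution of
$$
\sum_{k\in\mathbb Z^d}\big(\tau(z)-B(z+k)\big)_+=1 .
$$
The function $\tau$ is even and periodic. It is bounded, because $0<\tau(z)\le1+\min_kB(z+k)$. Locally only finitely many $k$ matter, and changing the corresponding $B(z+k)$ by at most $\delta$ changes $\tau$ by at most $\delta$. So $\tau$ is Lipschitz, and Theorem 1 applies to $\varphi=(\tau-B)_+$.

Fix $z$, and put $w_k=\varphi(z+k)$ and $S=\sum_kw_k^2$. The $w_k$ form a probability distribution on the points $z+k$. Its second moment with respect to $B$ is at least its variance, so
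$$
\tau(z)-S=\sum_kw_kB(z+k)\ge\frac12\sum_{k,n}w_kw_nB(k-n)\ge\frac{1-S}2 .
$$
Thus $1+S\le2\tau(z)$, and
$$
Q(z)=1+S-2w_0\le2\big(\tau(z)-w_0\big)\le2B(z).
$$
Since $B(H^{\mathsf T}\omega)=\|\omega\|_\lambda^2/\ell^2$, Theorem 1 and (2) give $\sigma_H^2(\tilde f,F)\le L/(2\pi^2\ell^2)$. ∎
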